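# The entropy cost of sampling the binary perceptron at small load: the optimal potential and a limit on diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Straziota, Demyanenko, Baldassi and Lucibello predicted that diffusion can sample solutions of the binary perceptron once the uniform measure is tilted by a logarithmic potential. We ask how small such a tilt can be. We take Gaussian examples and a fixed margin $\kappa$, and let the load $\alpha=M/N$ tend to zero after $N\to\infty$. The logarithmic potential then loses entropy at least of order $\alpha$ per weight. We give a stable polynomial-time annealing algorithm that outputs exact solutions and loses at most
$$(c_*+o(1))\,\frac{\varphi(\kappa)^2}{\Phi(-\kappa)^2}\,\frac{\alpha^2}{\log(1/\alpha)},\qquad c_*=\Big(\int_0^1\sqrt{1-u^2+2u^2\log u}\;du\Big)^2\approx0.352 .$$
No stable sampler that finds solutions with high probability improves this order. For potentials obeying fixed growth bounds the constant is also sharp, when the tilted measure must be matched up to an error negligible against this loss. The optimal potential starts as $-2\log s$ and flattens over a length of order $\alpha/\log(1/\alpha)$. For the same class of potentials, the continuous overlap trajectory on which diffusion relies requires a loss at least of order $\alpha^2$. The proofs do not use the replica method.

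## 1 Introduction

When a distribution is hard to sample, a common remedy is to sample a reweighted one. The remedy has a cost, since the new distribution ignores most of the configurations of the old one. It is natural to ask for the smallest possible cost, and whether it depends on the sampling method.

The binary perceptron is a clean setting for this question. Straziota, Demyanenko, Baldassi and Lucibello [1] studied it by the replica method. They found that Algorithmic Stochastic Localization (ASL), a diffusion sampler driven by message passing, fails on the uniform measure at every load. Under the potential $-\log s$ at temperature $T=1/2$ it succeeds up to $\alpha\approx0.65$ at zero margin. They also observed that annealing the shape of the potential gives an effective Monte Carlo algorithm. Here we determine, at small load, how close to uniform this approach can get.

**Frozen solutions and stable algorithms.** Typical solutions are isolated, as predicted in [2] and proved for this model by Gong and Li [3]. Stable algorithms that succeed with high probability avoid isolated solutions [4]. Together these results confine such algorithms to a fraction $e^{-c\sqrt N}$ of the solutions. Gong and Li also give exponential bounds on pairs of solutions at linear distance, which are the closest precursor of our lower bound for the uniform measure. For the symmetric perceptron, El Alaoui and Gamarnik [5] ruled out stable uniform samplers.

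**Algorithms and margin profiles.** Solutions can be found efficiently at small load [6], in a rare connected cluster [7], and up to load $0.7624$ at zero margin [8]. These works optimize the load or describe connectivity. Barbier [9] studies non-rigorously how connectivity reshapes the distribution of margins. We know of no earlier determination of the entropy that an efficient algorithm can retain.

The **main contributions**, all for Gaussian examples and sufficiently small constant load, are the following.

- Annealing the shape of a potential, followed by a short repair stage, loses only $O(\alpha^2/\log(1/\alpha))$ entropy per weight, with an explicit constant (Theorem 1).
- This order is optimal among stable samplers. The constant is optimal among stable samplers that follow a potential with fixed growth bounds (Theorem 2).
- Any such potential that meets the success criterion for diffusion in [1] loses $\Omega(\alpha^2)$, which is larger by an unbounded factor (Theorem 3).

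Section 2 fixes the definitions. Section 3 derives the optimal potential and states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Preliminaries on tilted measures and samplers

Let $X$ be an $M\times N$ matrix with independent standard Gaussian entries and rows $x^\mu$, where $M/N\to\alpha$. For $w\in\{\pm1\}^N$ put $\bar w=w/\sqrt N$. The stabilities are $s^\mu=\langle x^\mu,\bar w\rangle$, and the solution set is $\mathcal S=\{w:s^\mu\ge\kappa\ \forall\mu\}$.

We write $\gamma,\varphi,\Phi$ for the standard Gaussian law, density and distribution function, and $\|h\|$ for the norm of a function in $L^2(\gamma)$. For matrices, $\|\cdot\|$ is the operator norm. Set
$$g=\varphi(\kappa)/\Phi(-\kappa),\qquad L=\log(1/\alpha).$$

**Tilted measures.** Let $\mathcal F_A$ be the set of Borel functions $f\ge0$ with
$$\gamma(f)=1,\qquad f(s)\le A(1+|s|)^A,\qquad f\ge1/A\ \text{ on }[A,\infty).$$
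The function $f$ may depend on $\alpha$, but not on $N$. Define
$$\psi_f(w)=\prod_\mu f(s^\mu),\qquad Z_f=2^{-N}\sum_w\psi_f(w),\qquad p_f=\frac{\psi_f}{2^NZ_f},$$
with $p_f$ uniform on the cube if $Z_f=0$. Call $f$ *hard* if it vanishes below $\kappa$.

The uniform measure on $\mathcal S$ corresponds to $f_{\rm u}=\mathbf 1_{[\kappa,\infty)}/\Phi(-\kappa)$. The logarithmic potential of [1] corresponds to $f\propto(s-\kappa)_+^{1/T}$. Both lie in $\mathcal F_A$ for large $A$.

**Samplers.** A sampler $\nu$ assigns to each $X$ a law $\nu_X$ on the cube. Its *deficit* is
$$\Delta(\nu)=\limsup_{N\to\infty}\frac1N\,\mathbb E\big[\log(|\mathcal S|\vee1)-H(\nu_X)\big],$$
where $H$ is Shannon entropy. If $\nu_X$ is supported on $\mathcal S$, this is its Kullback–Leibler divergence per weight from the uniform measure.

Let $X_t=e^{-t}X+\sqrt{1-e^{-2t}}X'$, with $X'$ an independent copy of $X$. Let $d_W$ be the transport distance for the Hamming metric divided by $N$. Following [5], we call $\nu$ *stable* if
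$$\mathbb E\,d_W(\nu_X,\nu_{X_\tau})\to0\quad\text{for some }\tau=\tau_N\to0\text{ with }N\tau\to\infty .$$
Stability places no restriction on running time.

**Conventions.** We fix $\kappa$, $A$ and $\eta\in(0,1)$, take $\alpha$ small enough in terms of them, and let $N\to\infty$.

- The symbols $o(1)$ and "w.h.p." refer to $N\to\infty$, while $o_\alpha(1)$ vanishes as $\alpha\to0$.
- Constants $c,C$ do not depend on $\alpha$. Constants $C_\alpha$ may.
- A bound $\alpha^{k-}$ means $\alpha^{k-\epsilon}$ for any fixed $\epsilon>0$, once $\alpha$ is small.
- Running times count real arithmetic operations and evaluations of standard functions.

## 3 Asymptotic analysis of the entropy cost

### 3.1 Selecting the potential

This subsection explains the constant heuristically. The proofs do not rely on it.

Take $f(s)\propto u\big((s-\kappa)/\ell\big)^2$, where $u$ rises from $u(0)=0$ to $u(\infty)=1$. Only a layer of width $\ell$ is reweighted, and the deficit is about
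$$\alpha g\ell\int_0^\infty\mathcal W(u(y))\,dy,\qquad \mathcal W(u)=1-u^2+2u^2\log u .$$
A narrow layer is cheap, but it slows the dynamics. A flip is accepted with probability roughly $e^{-\alpha\mathcal I/2}$, where
$$\mathcal I(f)=\gamma(f'^2/f)\approx\frac{4g}{\ell}\int u'^2 .$$
To leave the layer, a fraction $\ell^2=\alpha^{2+o(1)}$ of the weights must be able to move. This requires $\alpha\mathcal I<4L$.

Eliminating $\ell$ gives the deficit $(g^2\alpha^2/L)\int u'^2\int\mathcal W(u)$. By Cauchy–Schwarz, as in the Modica–Mortola problem [10], the product of the two integrals is at least $c_*=(\int_0^1\sqrt{\mathcal W})^2$. The optimum is therefore
$$\Delta_*=\frac{c_*g^2\alpha^2}{L},\qquad\text{attained by}\qquad \ell=\frac{g\alpha}{L},\quad u'=\sqrt{\mathcal W(u)/c_*}. \tag{1}$$

The optimal $u$ is linear at the origin. Close to the constraint, the potential $-\log f$ is thus $-2\log(s-\kappa)$ up to a constant. This is the potential of [1] at the temperature $T=1/2$ used in its experiments. The improvement comes from flattening it beyond the length $\ell$.

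### 3.2 Annealing attains the optimum

**Theorem 1.** *Fix $\kappa$ and $\eta$. There are $c>0$ and $A$ such that, for all sufficiently small $\alpha$, there exist a hard $f_*\in\mathcal F_A$ and a stable polynomial-time sampler $\nu$ with the following properties. W.h.p. the output $w$ is a solution and*
$$\nu_X(w)\le e^{\alpha^{2+c}N}p_{f_*}(w). \tag{2}$$
*Moreover, $\Delta(\nu)$ and $\Delta(p_{f_*})$ are both at most $(1+\eta)\Delta_*$.*

The algorithm samples a soft version of the constraints and then deforms it towards a smooth approximation of (1) under heat-bath updates. A few reserved weights remove the remaining violations.

We prove rapid mixing only for the first potential. Afterwards we show directly that the deformation dissipates almost nothing, even though the acceptance rate falls almost to $\alpha^2$.

### 3.3 No cheaper potential can be followed

**Theorem 2.** *Fix $\kappa,A,\eta$. There is $c>0$ such that the following hold for all sufficiently small $\alpha$.*

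*(a) Let $f\in\mathcal F_A$ be hard, with $\Delta(p_f)\le(1-\eta)\Delta_*$. For every stable sampler $\nu$, with output $w$, there are sets $R_X$ such that*
$$\mathbb E\,p_f(R_X)\le e^{-cN\alpha^2/L},\qquad \mathbb P\big(\psi_f(w)>0,\ w\notin R_X\big)\to0 .$$
*In particular, no stable sampler has $\mathbb E\,d_W(\nu_X,p_f)\to0$.*

*(b) Every stable sampler that outputs a solution w.h.p. has $\Delta(\nu)\ge c\,\alpha^2/L$.*

Part (a) excludes (2) for such an $f$, even with $\alpha^{2+c}$ replaced by any $o_\alpha(1)\,\alpha^2/L$. Hence $\Delta_*$ is the exact asymptotic threshold for following a potential to that accuracy. No continuity, convexity or monotonicity of the potential is assumed.

For comparison, the logarithmic potential at any fixed temperature has deficit at least $c\alpha$; see (B.1).

### 3.4 Diffusion must pay more

Draw $w\sim p_f$ and observe $\mathbf h_t=tw+\sqrt t\,\mathbf z$, with $\mathbf z$ standard Gaussian. Let $w_t$ be a fresh sample from the posterior given $(X,\mathbf h_t)$. The success criterion for ASL in [1], which builds on [11], requires the overlap $\langle w,w_t\rangle/N$ to concentrate on a curve $q(t)$ without jumps.

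**Theorem 3.** *Fix $\kappa$ and $A$. There is $c>0$ such that the following holds for all sufficiently small $\alpha$. Let $f\in\mathcal F_A$ be hard. Suppose that $\langle w,w_t\rangle/N\to q(t)$ in probability for every $t>0$, with $q$ continuous. Then $\Delta(p_f)\ge c\,\alpha^2$.*

So the potential that annealing follows in Theorem 1 fails this criterion, as does every potential in $\mathcal F_A$ of comparable cost.

## 4 Conclusion

At small load, stable samplers of binary perceptron solutions must lose entropy of order $N\alpha^2/\log(1/\alpha)$, and polynomial-time annealing attains this order. The best potential keeps the logarithmic singularity found in [1] and confines it to a thin layer. Diffusion with a continuous overlap trajectory cannot reach this optimum.

Several questions remain open. The sampler of Theorem 1 is accurate in the sense of (2), and we do not prove accuracy in total variation. For stable samplers that follow no potential, we determine the order of the loss but not its constant. We do not prove that diffusion attains $O(\alpha^2)$. Finally, our bounds on $\alpha$ are not explicit and do not cover the loads simulated in [1].

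# Appendix

Throughout, $\rho(h)=M^{-1}\sum_\mu h(s^\mu)$ and $\pi_f(h)=\gamma(fh)$.

## A Adding one example

This appendix uses the cavity method in the number of examples, as in [12].

Put $\delta=\alpha L^2$ and $q_0=2\sqrt\delta$. Call a law $p$ on the cube *spread* if $\max p\le2^{-N}e^{\delta N}$. Hoeffding's inequality then gives
$$p\big(|\langle v,\bar w\rangle|>q_0\big)\le2e^{-\delta N}\qquad\text{whenever }|v|\le1. \tag{A.1}$$
For a standard Gaussian vector $x$, let $D_h(x)=\sum_wp(w)\,h(\langle x,\bar w\rangle)$.

**Lemma A.1.** *Let $p$ be spread.*

*(i) $\operatorname{Var}D_h\le C\delta\|h\|^2$.*

*(ii) Let $f\in\mathcal F_A$, $z\ge z_0:=e^{-\alpha L^{3/2}N}$ and $D=(D_f+z)/(1+z)$. For each fixed $K$ and small $\alpha$, $\mathbb ED^{-K}\le C_K$. Moreover, $\mathbb E(1/D-1)^2\le\alpha^{1-}$.*

*Proof.* (i) Let $R=\langle\bar w^1,\bar w^2\rangle$ for two independent samples from $p$. In terms of Hermite coefficients, the variance is $\sum_{k\ge1}\hat h_k^2\,\mathbb ER^k$. By (A.1), both $\mathbb ER=|\mathbb E\bar w|^2$ and $\mathbb ER^2$ are at most $C\delta$.

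(ii) For small $y$, draw $r=\lfloor1/(2Ay)\rfloor$ samples from $p$. If $D_f\le y$, then with probability at least $1/2$ all of them have $\langle x,\bar w\rangle<A$.

Except with probability $r^2e^{-\delta N}$, their overlaps are at most $q_0$. Slepian's inequality then bounds the probability of the same event by
$$\mathbb P\Big(\sqrt{q_0}\,G_0+\sqrt{1-q_0}\max_{1\le j\le r}G_j<A\Big)\le\Phi(\sqrt{\log r})^r+r^{-1/(8q_0)},$$
where the $G_j$ are independent standard Gaussians. Hence
$$\mathbb P(D_f\le y)\le C_Ky^{K+1}+Cy^{-2}e^{-\delta N}.$$
For $y\ge z_0/2$ the first term dominates. Since $D\ge z_0/2$ and $D\ge D_f\wedge1$, the moment bound follows. For the last claim, use (i) on $\{D\ge\alpha^\epsilon\}$ and a high negative moment on its complement. ∎

**Lemma A.2.** *Let $f\in\mathcal F_A$, and let $Z_m$ be the partition function of the first $m$ examples. For $\lambda\in\{\sqrt L,L\}$, with probability at least $1-e^{-\lambda\alpha N/2}$,*
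$$\|X\|\le2\sqrt N\qquad\text{and}\qquad\min_{m\le M}Z_m\ge e^{-\lambda\alpha N}.$$

*Proof.* The norm bound fails with probability at most $e^{-cN}$. If it holds for the first $m$ rows, then $\sum_{\mu\le m}(s^\mu)^2\le4N$, and Jensen's inequality gives $\prod_{\mu\le m}f(s^\mu)\le e^{C\alpha LN}$. The Gibbs measure is therefore spread until one of the two bounds first fails.

Up to that time, each ratio $Z_{m+1}/Z_m$ is a $D_f$. By Lemma A.1 with $z=z_0$, conditionally on the past,
$$\mathbb P(D_f<z_0)\le Cz_0,\qquad\mathbb E[D_f^{-1};D_f\ge z_0]\le C.$$
Markov's inequality for the stopped product bounds the failure probability by $e^{-cN}+CMz_0+C^Me^{-\lambda\alpha N}$. ∎

Set $\zeta=e^{-\alpha\sqrt LN}$. Let $Z^\mu$ be the partition function without example $\mu$. Let $\mathcal G_\mu$ be the event that the remaining rows have norm at most $2\sqrt N$ and $Z^\mu\ge e^{-\alpha LN}$. On $\mathcal G_\mu$,
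$$Z_f+\zeta=(Z^\mu+\zeta)\,D(x^\mu), \tag{A.2}$$
where $D$ is as in Lemma A.1 with $z=\zeta/Z^\mu$. Off this event we use Cauchy–Schwarz:
$$\mathbb EY^2\le C^M\quad\Longrightarrow\quad\zeta^{-1}\,\mathbb E\big[|Y|;\mathcal G_\mu^c\big]\le e^{-\alpha N}. \tag{A.3}$$

**Lemma A.3.** *For $f,\tilde f\in\mathcal F_A$, w.h.p.*
$$|\log Z_f-\log Z_{\tilde f}|\le\alpha^{2-}\|f-\tilde f\|\,N+o(N).$$

*Proof.* Let $h=\tilde f-f$ and $F(t)=\log(Z_{f+th}+\zeta)$ for $0\le t\le1$. On $\mathcal G_\mu$, example $\mu$ contributes $D_h/((1+z)D)$ to $F'$. Since $\mathbb ED_h=0$, Lemma A.1 gives
$$|\mathbb E[D_h/D]|=|\mathbb E[D_h(1/D-1)]|\le\alpha^{1-}\|h\|.$$
Together with (A.3), this bounds $\mathbb EF(1)-\mathbb EF(0)$.

The Efron–Stein inequality and (A.2) give $\operatorname{Var}F\le CM$. Indeed, $\mathbb E\log^2D\le C$ on $\mathcal G_\mu$, while $\mathcal G_\mu^c$ is exponentially unlikely and the logarithms have polynomially bounded fourth moments. Finally, $F=\log Z+O(1)$ w.h.p. by Lemma A.2. ∎

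Taking $\tilde f=1$ gives $|\log Z_f|\le\alpha^{2-}N$ w.h.p. Taking $\tilde f=fe^h/\pi_f(e^h)$ gives, w.h.p.,
$$\frac1M\log\mathbb E_{p_f}e^{M\rho(h)}\le\log\pi_f(e^h)+\alpha^{1-}\|f(e^h-1)\|+o(1). \tag{A.4}$$
This applies whenever $\pi_f(e^h)\ge c$ and $\tilde f\in\mathcal F_{A'}$ with $A'$ independent of $\alpha$. In particular it applies when $|h|\le C$.

## B Lower bounds

### B.1 A small deficit forces a steep potential

For standard Gaussians $G,G'$ with correlation $1-r$, put
$$\mathcal H_f(r)=\tfrac12\,\mathbb E\big(\sqrt{f(G)}-\sqrt{f(G')}\big)^2.$$
The Hermite expansion shows that $\mathcal H_f$ is nondecreasing on $[0,1]$.

**Lemma B.1.** *There is $b=b(\eta)\in(0,1)$ with the following property. Let $\alpha^{3/2}\le\ell\le\alpha$ and $d=b^2\ell^2/4$. If $f\in\mathcal F_A$ is hard and $\Delta(p_f)\le(1-\eta)c_*g\alpha\ell$, then*
$$\mathcal H_f(2d)\ge(1+\eta/4)\,2gd/\ell .$$

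*Proof.* Let $|h|\le C$, with $h$ supported in $[\kappa,\kappa+1]$. The entropy inequality reads
$$\mathrm{KL}(p_f\|p_{f_{\rm u}})\ge M\,\mathbb E_{p_f}\rho(h)-\log\mathbb E_{p_{f_{\rm u}}}e^{M\rho(h)}.$$
Bound the second term by (A.4). For the first, apply Jensen's inequality and (A.4) to $-\lambda h$, and let $\lambda\downarrow0$ after $N\to\infty$. This gives
$$\Delta(p_f)\ge\alpha\big[\pi_f(h)-\pi_{f_{\rm u}}(e^h-1)\big]-\alpha^{2-}\|h\|. \tag{B.1}$$
For the logarithmic potential, $h=-\mathbf 1_{[\kappa,\kappa+\epsilon]}$ with small fixed $\epsilon$ yields $\Delta\ge c\alpha$, as claimed in Section 3.3.

Now put $u(y)=\sqrt{\Phi(-\kappa)f(\kappa+\ell y)}$ and fix a large $B$. In (B.1), take $h(\kappa+\ell y)=\log(u(y)^2\vee\epsilon)$ for $0\le y\le B$, and $h=0$ elsewhere. The error is $\alpha^{2-}\sqrt\ell=o_\alpha(1)\,\alpha\ell$. For small fixed $\epsilon$ we obtain
$$\mathcal E:=\int_0^B\mathcal W(u)\le(1-3\eta/4)\,c_*.$$

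Let $\varphi_b$ be the $N(0,b^2)$ density. Restricting the expectation that defines $\mathcal H_f$ to the layer gives
$$\mathcal H_f(2d)\ge(1-o_\alpha(1))\frac{2gd}{\ell}\,\mathcal Q,\qquad \mathcal Q=b^{-2}\iint_{[-B,B]^2}(u(y)-u(y'))^2\varphi_b(y-y')\,dy\,dy'.$$

Suppose that $\mathcal Q\le1+\eta/2$. As $b\to0$, $2b^{-2}\int_0^{\sqrt b}z^2\varphi_b(z)\,dz\to1$. So for small $b$ there is $z\in(0,\sqrt b]$ with
$$\int_0^B(u(y)-u(y-z))^2\,dy\le(1+5\eta/8)\,z^2.$$

Let $\Psi(u)=\int_0^{u\wedge1}\sqrt{\mathcal W}$. Its derivative is Lipschitz, so
$$\Psi(u(y))-\Psi(u(y-z))\le\sqrt{\mathcal W(u(y))}\,|u(y)-u(y-z)|+C\,(u(y)-u(y-z))^2.$$
Integrate over $y\in[0,Y]$, using $u=0$ on the negative axis. For all $Y\le B$,
$$\frac1z\int_{Y-z}^Y\Psi(u)\le\sqrt{(1+5\eta/8)\,\mathcal E}+Cz\le\sqrt{(1-\eta/8)\,c_*}+C\sqrt b.$$
On the other hand, $\Psi\ge\sqrt{c_*}-\mathcal W$, because $\mathcal W(u)\ge(1-u)^2$ and $\mathcal W$ decreases on $[0,1]$. The average of the left side over $Y\in[0,B]$ is therefore at least $\sqrt{c_*}-C/B$. For large $B$ and small $b$ this is a contradiction. Hence $\mathcal Q>1+\eta/2$. ∎

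### B.2 The weight of nearby configurations

Let $w\sim p_f$, and let $w^I$ be $w$ with the coordinates in $I$ flipped. Put
$$\Lambda_{I,t}=\sqrt{\frac{\psi_f(X_t,w^I)}{\psi_f(X,w)}},\qquad r(I,t)=1-e^{-t}\Big(1-\frac{2|I|}N\Big).$$

**Lemma B.2.** *If $f\in\mathcal F_A$ and $r=r(I,t)\le\alpha^2$, then*
$$\mathbb E\big[\Lambda_{I,t};Z_f\ge\zeta\big]\le2(M+1)\,e^{-M\mathcal H'},\qquad\mathcal H'=(1-o_\alpha(1))\,\mathcal H_f(r)-\alpha^{6/5}.$$

*Proof.* Let $s'^\mu$ be the stabilities of $w^I$ for $X_t$, and define
$$\Xi_j=\mathbb E\,\frac{2^{-N}\sum_w\prod_{\mu\le j}\sqrt{f(s^\mu)f(s'^\mu)}\,\prod_{\mu>j}f(s^\mu)}{Z_f+\zeta}.$$
Then $\Xi_0\le1$, and the expectation in the lemma is at most $2\Xi_M$. It suffices to show $\Xi_j\le(1-\mathcal H')\,\Xi_{j-1}+e^{-\alpha N}$.

By (A.2) and (A.3), we may fix $w$ and all examples other than $j$, with their noisy copies, and assume $\mathcal G_j$. Write $x=x^j$, $F=f(s^j)$ and $F'=f(s'^j)$. We must prove
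$$\mathbb E\big[\sqrt{FF'}/D\big]\le(1-\mathcal H')\,\mathbb E[F/D].$$
Lemma A.1 gives $\mathbb E[F/D]=1+o_\alpha(1)$. We use the identity
$$\sqrt{FF'}=F-\tfrac12(\sqrt F-\sqrt{F'})^2+\tfrac12(F'-F).$$

*The square.* Orthonormalize $(s^j,s'^j)$ into standard Gaussians $(G_1,G_2)$. By (A.1), for all but an exponentially small cavity mass of $w''$, the variable $\langle x,\bar w''\rangle$ has covariance at most $q_0$ in absolute value with each of them. So $\mathbb E[D\mid G_1,G_2]\le1+o_\alpha(1)$ when $|G_1|,|G_2|\le L$. The complementary event contributes at most $\alpha^2$ to $\mathcal H_f$. Conditional Jensen gives
$$\tfrac12\,\mathbb E\big[(\sqrt F-\sqrt{F'})^2/D\big]\ge(1-o_\alpha(1))\,\mathcal H_f(r)-\alpha^2.$$

*The difference.* Let $O$ be the planar rotation taking $\bar w^I$ to $\bar w$, and let $x'=Ox_t$. Then $(x',F')$ has the law of $(x,F)$, so
$$\mathbb E\frac{F'-F}{D(x)}=\mathbb E\Big[F'\,\frac{D(x')-D(x)}{D(x)D(x')}\Big]. \tag{B.2}$$
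Put $k(R)=\sum_n\hat f_n^2R^n$. For two cavity samples,
$$\mathbb E(D_f(x)-D_f(x'))^2=2\,\mathbb E[k(R)-k(R')],\qquad R'=e^{-t}\langle O\bar w^1,\bar w^2\rangle.$$
Outside a symmetric set of exponentially small mass, $|R|\le q_0$ and both samples project onto the plane of $O$ with length at most $2q_0$. There $R'-R=S+O(rq_0)$, where $|S|\le C\sqrt r\,q_0^2$ and $S$ changes sign when the samples are exchanged.

The term $k'(R)S$ averages to zero, so Taylor's formula bounds the last expectation by $Crq_0+o(1)\le\alpha^{5/2-}$. By Hölder's inequality, (B.2) is at most $\alpha^{5/4-}$ in absolute value. Combining the two estimates proves the claim. ∎

### B.3 Proof of Theorem 2

Take $\ell=g\alpha/L$ and $d$ as in Lemma B.1, so that $\alpha\mathcal H_f(2d)\ge(1+\eta/4)\,2Ld$. Say that $(I,t)$ is *in the shell* if
$$2d\le r(I,t)\le2d\,(1+\eta/16).$$
This forces $|I|\le(1+\eta/16)\,dN$. Since $\log(1/d)=2L+O(\log L)$, there are at most $\exp((1+\eta/8)\,2LdN)$ such sets.

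Put $\lambda=\eta Ld/20$, which is a constant multiple of $\alpha^2/L$. Let $P_t(X,w)$ be the probability, given $X$, that some $(I,t)$ in the shell has $\psi_f(X_t,w^I)\ge\psi_f(X,w)$. Lemmas A.2 and B.2 and a union bound give, uniformly in $t$,
$$\mathbb E\,\mathbb E_{p_f}P_t\le e^{-4\lambda N}.$$

Let $\nu$ be stable at noise $\tau$, and put $K=\lceil1/\tau\rceil=o(N)$. Define
$$R_X=\Big\{w:\ \psi_f(w)>0,\ \sum_{k\le K}P_{2k\tau}(X,w)\ge e^{-\lambda N}\Big\}.$$
Then $\mathbb E\,p_f(R_X)\le e^{-2\lambda N}$. Let $\mathcal B=\{(X,w):\psi_f(w)>0,\ w\notin R_X\}$. Suppose that the sampler gives $\mathcal B$ probability at least $2a>0$ along a subsequence. We use the positivity argument of Huang and Sellke [13], adapted to couplings.

Couple $\nu_X$ and $\nu_{X_\tau}$ optimally, and symmetrize the coupling. This defines a reversible Markov chain on pairs $(X,w)$. Given the current pair, the next matrix is an Ornstein–Uhlenbeck step from $X$, because $w$ has law $\nu_X$ given both matrices. By stability there is $\epsilon_N\to0$ such that w.h.p. a step changes at most $\epsilon_NN$ weights.

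Let $Q$ be the transition operator restricted to such steps. It is self-adjoint, and $\|Q\mathbf 1_{\mathcal B}\|_2\ge\langle1,Q\mathbf 1_{\mathcal B}\rangle\ge a$. The operator $S=\mathbf 1_{\mathcal B}Q^2\mathbf 1_{\mathcal B}$ is positive semidefinite, so
$$\langle1,S^K1\rangle\ge\langle1,S1\rangle^K\ge a^{2K}=e^{-o(N)}.$$
The left side is the probability that $2K$ consecutive steps are all short and that every even-numbered state lies in $\mathcal B$.

On that event, $1-e^{-2k\tau}\langle\bar w^{(0)},\bar w^{(2k)}\rangle$ starts at $0$, has increments $o(1)$, and ends above $1/2$. It therefore lies in the shell for some $k$. One of the states $0$ and $2k$ has weight $\psi_f$ at least that of the other. By reversibility and the definition of $\mathcal B$, this has probability at most $2e^{-\lambda N}$, a contradiction.

If a stable sampler had $\mathbb E\,d_W(\nu_X,p_f)\to0$, then $p_f$ itself would be stable. Applying the result to $p_f$ would contradict $\mathbb E\,p_f(R_X)\to0$. This proves (a).

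For (b), take $f=f_{\rm u}$, whose deficit is zero. W.h.p. the output lies in $R_X$ and $|R_X|\le e^{-\lambda N}|\mathcal S|$. Hence $\Delta(\nu)\ge\lambda$. ∎

### B.4 Proof of Theorem 3

Let $e(t)=\Phi(-\sqrt t)$ be the error rate of $\operatorname{sign}(\mathbf h_t)$. Choose $t_0$ with $e(t_0)=\sigma^2$, where $\sigma=C_1\alpha$ and $C_1$ is a large constant. Assume $\Delta(p_f)\le\frac12c_*g\epsilon\alpha^2$, where the constant $\epsilon$ is chosen small after $C_1$. We bound $H(w\mid X,\mathbf h_{t_0})$ in two incompatible ways.

*Lower bound.* Put $\tilde w=\operatorname{sign}(\mathbf h_{t_0})$. Both $w$ and $\tilde w$ are marginally uniform. The chain rule and data processing give
$$H(w\mid X,\mathbf h_{t_0})\ge H(w\mid\mathbf h_{t_0})-\big[H(\tilde w\mid X)-H(w\mid X)\big],\qquad H(w\mid\mathbf h_{t_0})\ge\sigma^2N.$$

Bound $H(\tilde w\mid X)$ by the cross-entropy against $p_{\tilde f}$, where $\tilde f(s)\propto e^{-(\kappa-s)_+/\sigma}$. Its normalizing constant is $\Phi(-\kappa)+O(\sigma)$, and $\|\tilde f-f_{\rm u}\|\le C\sqrt\sigma$.

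For typical $X$ and any $w$, the stabilities of $\tilde w$ are $\tilde s^\mu=(1-2\sigma^2)s^\mu+\xi^\mu$ with $\mathbb E(\xi^\mu)^4\le C\sigma^4$. For $s^\mu\ge\kappa$ this implies
$$\mathbb E(\kappa-\tilde s^\mu)_+/\sigma\le C\big(1+(s^\mu-\kappa)/\sigma\big)^{-3}.$$
By (A.4) and Jensen's inequality, the average of the right side over $\mu$ and $w\sim p_f$ is at most $C\sigma$. Lemma A.3 now gives
$$H(\tilde w\mid X)\le\mathbb E\log(|\mathcal S|\vee1)+C\alpha\sigma N,$$
with $C$ independent of $C_1$. For large $C_1$ we conclude that
$$\liminf\frac1NH(w\mid X,\mathbf h_{t_0})\ge\sigma^2-C\alpha\sigma-\Delta(p_f)\ge2\alpha^2. \tag{B.3}$$

*A forbidden distance.* Apply Lemma B.1 with $\eta=1/2$ and $\ell=\epsilon\alpha$, so that $d=b^2\epsilon^2\alpha^2/4$. By Lemma B.2,
$$\mathbb E[\Lambda_{I,0};Z_f\ge\zeta]\le e^{-gdN/\epsilon}\qquad\text{for }dN\le|I|\le2dN .$$

Fix $t\ge t_0$. The variables $a_i=2w_i(\mathbf h_t)_i$ are i.i.d. $N(2t,4t)$ and independent of $(X,w)$. The posterior probability of $w^I$ is at most $\Lambda_{I,0}^2\prod_{i\in I}e^{-a_i}$. Since $w$ and $w_t$ are exchangeable, we may restrict to $\Lambda_{I,0}\le1$ at the cost of a factor two. Hence the probability that their Hamming distance lies in $[dN,2dN]$ is at most
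$$2\,\mathbb E\min\Big\{1,\sum_{dN\le|I|\le2dN}\Lambda_{I,0}\prod_{i\in I}e^{-a_i}\Big\}. \tag{B.4}$$

The density of $a_i$ at $a$ is at most $C\sigma^2e^{a/2}$, so $\mathbb E\log(1+\lambda e^{-a_i})\le C\sigma^2\sqrt\lambda$. With $\lambda=(d/\sigma^2)^2$, the law of large numbers gives, w.h.p.,
$$\sum_{|I|\le2dN}\prod_{i\in I}e^{-a_i}\le\lambda^{-2dN}\prod_i(1+\lambda e^{-a_i})\le\exp\big(dN\,[4\log(\sigma^2/d)+C]\big).$$
For small $\epsilon$, $g/\epsilon$ exceeds the bracket. Thus (B.4) tends to zero, and $1-q(t)\ne3d$ for every $t\ge t_0$.

*Upper bound.* The minimum mean-square error per weight converges to $1-q(t)$. It is at most $4e(t)\le4\sigma^2e^{-(t-t_0)/2}$, which tends to zero. Continuity therefore forces $1-q(t)<3d$ on all of $[t_0,\infty)$.

The I-MMSE identity [14] states that $H(w\mid X,\mathbf h_{t_0})$ is half the integral of the total minimum mean-square error over $[t_0,\infty)$. By dominated convergence,
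$$\lim\frac1NH(w\mid X,\mathbf h_{t_0})\le Cd\log(\sigma^2/d)\le\alpha^2$$
for small $\epsilon$. This contradicts (B.3). ∎

## C The annealing algorithm

### C.1 The path of potentials

Put
$$\beta=\eta/100,\qquad\vartheta=\alpha^{\beta/30},\qquad\ell=g\alpha/L.$$
By rescaling and approximating the profile in (1), choose a nondecreasing, piecewise polynomial $u$ that is $C^3$ on $(0,\infty)$ and satisfies the following:

- $u=0$ on $(-\infty,0]$, $u(y)=y^2$ for small $y>0$, and $u=1$ on $[B,\infty)$ for some $B$;
- $\int u'^2\le1-\eta/4$ and $\int_0^\infty\mathcal W(u)\le(1+\eta/2)\,c_*$.

Let $f_*(s)=u((s-\kappa)/\ell)^2/P_*$, where $P_*$ is the normalizing constant. Write $P_*=\Phi(-\kappa_*)$, so that $\kappa_*=\kappa+O(\ell)$. A change of variables gives
$$\alpha\,\mathcal I(f_*)\le4L(1-\eta/5),\qquad\gamma(f_*\log f_*)=-\log\Phi(-\kappa)+g\ell\int_0^\infty\mathcal W(u)+O(\ell^2). \tag{C.1}$$

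The path has two phases.

- **Phase I** follows $f^{(\sigma)}(s)=\Phi\big((\sqrt{1-\sigma^2}\,s-\kappa_*)/\sigma\big)/P_*$. The width $\sigma$ decreases from $\alpha^{2/5}$ to $\alpha$, and time is $-\log\sigma$.
- **Phase II** follows $(1-t)f^{(\alpha)}+tf_*$ for $0\le t\le1-\vartheta$. In this phase we set $\sigma=\alpha$.

Call the endpoints $f_{\rm in}$ and $f_{\rm end}$. The total duration is at most $L$. Every $f$ on the path lies in a fixed $\mathcal F_A$ and satisfies $\|f-f_{\rm u}\|\le C\sqrt\sigma$. In Phase I, $\alpha\mathcal I(f)\le C$. In Phase II, $\alpha\mathcal I(f)\le4L(1-\eta/5)$ by convexity of $\mathcal I$.

Let $U=-\log f$ and $V(w)=\sum_\mu U(s^\mu)$. Define
$$\mathcal Av=v'-(s+U')\,v=\frac{(\varphi fv)'}{\varphi f}.$$
The time derivative of the potential is $\dot U=\mathcal Av$, where
$$v=-\frac{\sigma^2}{1-\sigma^2}\,U'\ \text{ in Phase I},\qquad v=\frac1{\varphi f}\int_{-\infty}^s(f^{(\alpha)}-f_*)\,\varphi\ \text{ in Phase II}.$$
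The first formula is the Ornstein–Uhlenbeck equation for $f^{(\sigma)}$.

Put $y=(s-\kappa)/\sigma$. Let $\omega=1+y^2$ for $y\le0$ and $\omega=e^{-y}$ for $y>0$. Then
$$\sigma^2\big(U'^2+|U''|+|sU'|\big)+\frac{v^2}{\sigma^2}\le\vartheta^{-6}\omega,\qquad fe^{\omega/8}\le C,\qquad\pi_f\big((\omega+\omega^2)e^{\omega/8}\big)\le C\sigma. \tag{C.2}$$

In Phase I, and for $s\le\kappa$ in Phase II, these are Gaussian Mills-ratio estimates. For $s\ge\kappa$ in Phase II, use $f\ge c\vartheta$ and $|f_*^{(k)}|\le C\ell^{-k}$, and note that $f_*$ is constant beyond $\kappa+B\ell$. There we also write the integral in $v$ as $-\int_s^\infty$, which is allowed because $\gamma(f^{(\alpha)})=\gamma(f_*)$. The same estimates bound $U'',U''',v',v''$ by $C_\alpha$.

We work on the following standard event, whose failure probability is smaller than any power of $N$:

- $\|X\|\le2\sqrt N$ and $\max|x_i^\mu|\le\log N$;
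- the matrix with entries $(x_i^\mu)^2-1$ has norm at most $\sqrt N\log^3N$;
- any $\lceil\sqrt N\rceil$ columns of $X$ form a matrix of norm at most $2\sqrt M$.

Write $\nabla_iF(w)=F(w^{\{i\}})-F(w)$ and $\xi_i=(w_ix_i^\mu)_{\mu\le M}$. If $h''$ and $h'''$ are bounded, Taylor's formula gives, uniformly in $w$,
$$\nabla_i\sum_\mu h(s^\mu)=-\frac2{\sqrt N}\sum_\mu h'(s^\mu)\,\xi_i^\mu+\frac{2M}N\rho(h'')+e_i,\qquad\sum_ie_i^2\le N^{1/3}. \tag{C.3}$$

### C.2 The first sample

**Lemma C.1.** *For $f=f_{\rm in}$, the chain that flips weight $i$ at rate $c_i=e^{-\nabla_iV/2}$ has spectral gap at least $1$.*

*Proof.* We use the discrete Bochner method [15]; see [16] for a recent application to spin glasses. Let $\mathcal L$ be the generator, $p=p_f$, and $\theta_{ij}=\nabla_i\nabla_jV$ for $i\ne j$.

On a square in directions $i,j$, the quantity $pc_ic_j$ takes two values. Their harmonic mean is $pc_ic_j(1-\tanh(\theta_{ij}/4))$, so this expression is constant on the square. Also, the sum of $\nabla_iF\,\nabla_jF$ over the square equals $(\nabla_i\nabla_jF)^2\ge0$. Subtracting these nonnegative terms gives
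$$\mathbb E_p(\mathcal LF)^2\ge\mathbb E_p\big[|\mathbf a|^2+\mathbf a^{\mathsf T}K\mathbf a\big],$$
where $\mathbf a_i=c_i\nabla_iF$, $K_{ij}=\tanh(\theta_{ij}/4)$ and $K_{ii}=0$.

Here $0\le U''\le\alpha^{-4/5}$, and the derivatives of orders three to five are bounded by $C_\alpha$. Let $Y$ have columns $-2\xi_i/\sqrt N$, and put $J=Y^{\mathsf T}\operatorname{diag}(U''(s^\mu))\,Y\succeq0$.

Expand $\theta_{ij}$ to fourth order. In operator norm, the entrywise square of $Y$ is $(4/N)\mathbf 1\mathbf 1^{\mathsf T}+o(1)$, its entrywise cube is $o(1)$, and the remainder is $o(1)$. Thus, off the diagonal,
$$\theta=J+\mathbf 1z^{\mathsf T}+z\mathbf 1^{\mathsf T}+E,\qquad|z|\le C_\alpha N^{-1/2},\quad\|E\|=o(1).$$

The rows of $\theta-J$ have bounded $\ell^2$ norm and entries $o(1)$, so their $\ell^3$ norm is $o(1)$. The same holds for a row of $J$ after its $\lceil\sqrt N\rceil$ largest entries are removed. Those entries have $\ell^2$ norm at most $C\alpha^{1/5}$, by the bound on column submatrices. Also $J_{ii}\le C\alpha^{1/5}$.

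Since $|\tanh x-x|\le|x|^3$, a row-sum bound yields
$$\big\|K-\tfrac14(J+\mathbf 1z^{\mathsf T}+z\mathbf 1^{\mathsf T})\big\|\le C\alpha^{1/5}.$$
As $\mathbf 1^{\mathsf T}\mathbf a=\mathcal LF$, the terms containing $z$ are $o(1)\,((\mathcal LF)^2+|\mathbf a|^2)$. Therefore
$$\mathbb E_p(\mathcal LF)^2\ge\tfrac12\sum_i\mathbb E_p\,c_i^2(\nabla_iF)^2\ge\tfrac12\sum_i\mathbb E_p\,c_i(\nabla_iF)^2.$$
The last step symmetrizes each edge and uses $c_i+1/c_i\ge2$. The right side is the Dirichlet form. Applying the inequality to eigenfunctions proves the lemma. ∎

The range of $V$ is at most $C_\alpha N$, so running this chain for time $N^2$ gives an exponentially accurate sample.

Jumps with $\nabla_iV\ge-1$ have total rate $O(N)$ and raise $V$ at mean rate $O(N)$. Every other jump lowers $V$ by at least $1$. The expected number of jumps is therefore $O(N^3)$. Stopping after $N^4$ jumps gives total variation error $O(1/N)$.

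### C.3 Relaxation

Let $H_i(w)=\frac12w_i\nabla_iV(w)$ be the local field, and put $T_N=\log\log\log N$. In a *relaxation*, each weight is resampled at rate one, with mean $\tanh H_i$. The fields are recomputed only at multiples of $T_N^{-2}$. The process stops at a uniform time in $[0,T_N]$. By (C.3),
$$|H(X,w)-H(X',w')|\le C_\alpha\big(|w-w'|+\|X-X'\|+N^{1/6}\big). \tag{C.4}$$

For a measure $m$ depending on $X$, write $\nu\preceq m$ if $\nu_X\le e^{o(N)}m+r_X$, where the measure $r_X$ has expected mass $o(1)$. This implies $\nu_X(w)\le e^{o(N)}m(w)$ w.h.p.

Let $a_i=\nabla_iV$ and $b_i=\nabla_i\sum_\mu h(s^\mu)$, where $h'=v$. Put $k(a)=e^{-a/2-a^2/2}$. Let $\chi(a,b)$ be either $k(a)\tanh(a/\varsigma)$ or $k(a)\tanh(b/\varsigma)$, for some $\varsigma>0$ independent of $N$.

**Lemma C.2.** *Relaxation preserves any relation $\nu\preceq C_X\,p_f$. Its output satisfies*
$$S:=\frac1N\sum_i\chi(a_i,b_i)\to0\quad\text{in probability}.$$

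*Proof.* Compare with exact heat-bath dynamics, whose fields are always current. By (C.4), the relative entropy between the two path laws is at most
$$C_\alpha T_N\,(N/T_N^2+N^{1/3})=o(N).$$
Their likelihood ratio is thus at most $e^{o(N)}$ w.h.p. The exact dynamics preserves $p_f$, which proves the first claim.

The second claim is a form of local stationarity [17]. We prove it by the superexponential estimate of [18].

The product $p_f(w)\chi(a_i,b_i)$ changes sign when weight $i$ is flipped. Also, $|\chi|\le C/(1+e^{a_i})$, which is a constant times the heat-bath rate, and $\nabla_iS=o(1)$ by (C.3). Let $\phi$ be a density with respect to $p_f$, and let $\mathcal D$ be the heat-bath Dirichlet form of $\sqrt\phi$. Symmetrization and Cauchy–Schwarz give
$$\mathbb E_{p_f}[\phi S^2]=-\frac1{2N}\sum_i\mathbb E_{p_f}\big[\chi(a_i,b_i)\,\nabla_i(\phi S)\big]\le C\sqrt{\mathcal D/N}+o(1).$$

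The generator plus $\lambda NS^2$ therefore has top eigenvalue at most $N(C\lambda^2+o(1))$. Since $\min p_f\ge e^{-C_\alpha N}$, the Feynman–Kac formula gives, for the exact dynamics from any start,
$$\mathbb P\Big(\frac1{T_N}\int_0^{T_N}S^2\,dt\ge\epsilon\Big)\le\exp\big(C_\alpha N+T_NN(C\lambda^2+o(1)-\lambda\epsilon)\big).$$
For $\lambda=\epsilon/(2C)$ this is at most $e^{-N}$. The likelihood ratio bound transfers the conclusion to the relaxation. ∎

### C.4 The deformation dissipates almost nothing

**Lemma C.3.** *Let $f$ lie on the path, and suppose $\nu\preceq e^{\alpha^{2+\beta}N}p_f$.*

*(i) For each $h$ with $|h|\le\omega$, w.h.p. $|\rho(h)-\pi_f(h)|\le\vartheta^{10}\sigma$.*

*(ii) After a relaxation, w.h.p. $\alpha\,|\rho(\dot U)|\le\alpha^{2+3\beta}$.*

*Proof.* (i) Apply (A.4) to $\lambda h$ with $\lambda=\pm\alpha^{\beta/2}$. By (C.2), its right side is at most
$$\lambda\pi_f(h)+C\lambda^2\sigma+\alpha^{1-}|\lambda|\sqrt\sigma .$$
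Recall that $\vartheta^{10}=\alpha^{\beta/3}$ and $\sigma\ge\alpha$. The deviation in (i) thus has $p_f$-probability at most $\exp(-c\alpha^{2+5\beta/6}N)$. This beats the domination factor.

(ii) By Lemma C.2, part (i) still holds after relaxation. With (C.2) and $\pi_f(\mathcal AU')=0$, it gives
$$\alpha\rho(U'^2)=\alpha\mathcal I(f)+o_\alpha(1),\qquad\alpha\rho(\mathcal AU')=o_\alpha(1),\qquad\rho(v^2)\le C\vartheta^{-6}\sigma^3. \tag{C.5}$$

*Comparison with the planted law.* The planted law of $(X,w)$ has density $\psi_f$ with respect to Gaussian $X$ and uniform $w$. By Lemma A.3, outside an event of probability $o(1)$, the law produced by the algorithm is at most $e^{\alpha^{2-\beta}N}$ times the planted law.

Under the planted law, given $w$ and the vector $s$ of stabilities,
$$\xi_i=\frac s{\sqrt N}+\tilde\xi_i-\frac1N\sum_j\tilde\xi_j,$$
with independent standard Gaussian vectors $\tilde\xi_i$. By (C.3), the pairs $(a_i,b_i)$ are then i.i.d. $N(m,\Sigma)$, up to this centering and an $o(1)$ mean-square error. Here
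$$m=2\alpha\begin{pmatrix}\rho(U''-sU')\\ \rho(v'-sv)\end{pmatrix},\qquad\Sigma=4\alpha\begin{pmatrix}\rho(U'^2)&\rho(U'v)\\ \rho(U'v)&\rho(v^2)\end{pmatrix}.$$
This is the Gaussian limit familiar from high-dimensional Metropolis algorithms [19]. We want to bound the second coordinate of
$$\tilde m:=m-\tfrac12\Sigma e_1=2\alpha\big(\rho(\mathcal AU'),\ \rho(\dot U)\big)^{\mathsf T}.$$

*The weights that can move.* Multiply $N(m,\Sigma)$ by $k(a)$ and complete the square. The result is a Gaussian measure of total mass
$$P=(1+\Sigma_{11})^{-1/2}\exp\Big(-\frac{\Sigma_{11}}8-\frac{\tilde m_1}2-\frac{\tilde m_1^2}{2(1+\Sigma_{11})}\Big).$$
Its covariance is at most $\Sigma$, and its mean $m'$ satisfies $\tilde m=m'+m'_1\,\Sigma e_1$. By (C.5), $P\ge P_0$, where $P_0=c$ in Phase I and $P_0=\alpha^{2-\eta/3}$ in Phase II. This is where the bound $\alpha\mathcal I<4L$ is used.

Put $\varsigma=L\vartheta^{-3}\sqrt{\alpha\sigma^3}$, so that $\Sigma_{11}\le L^2$ and $\Sigma_{22}\le\varsigma^2$. Take the tests $k(a)\tanh(a/L)$ and $k(a)\tanh(b/\varsigma)$. Each is bounded by $2$ and has variance at most $2P$.

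Let $\varepsilon=\alpha^{1-\beta}/\sqrt{P_0}$. By Bernstein's inequality, an i.i.d. average of either test deviates from its mean by more than $\varepsilon P$ with probability at most $2\exp(-c\alpha^{2-2\beta}N)$. The centering costs only a factor two, since $\sum_j\tilde\xi_j$ is independent of $X$ and shifts the pairs by $o(1)$ with probability at least $1/2$. This bound survives the change of measure.

By Lemma C.2, both empirical averages are $o(1)$. Hence both hyperbolic tangents have mean at most $2\varepsilon$ in absolute value under the normalized Gaussian measure. A Gaussian $Y$ of variance at most one satisfies $|\mathbb E\tanh Y|\ge c\min(|\mathbb EY|,1)$. So $|m_1'|\le C\varepsilon L$ and $|m_2'|\le C\varepsilon\varsigma$, which gives
$$\alpha\,|\rho(\dot U)|\le C\varepsilon L^2\varsigma\le\begin{cases}CL^3\alpha^{2.1-1.1\beta}&\text{in Phase I},\\ CL^3\alpha^{2+\eta/6-1.1\beta}&\text{in Phase II}.\end{cases}$$
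Both bounds are at most $\alpha^{2+3\beta}$. ∎

Choose a grid on the path that contains the junction of the two phases, with mesh depending on $\alpha$ but not on $N$. Start from the sample of Section C.2. At each grid point, relax and then move to the next potential.

**Proposition C.4.** *The resulting law satisfies $\nu\preceq e^{\alpha^{2+\beta}N}p_{f_{\rm end}}$.*

*Proof.* We show by induction that, after elapsed time $t$ on the path,
$$\nu\preceq\exp(2\alpha^{2+3\beta}tN)\;2^{-N}\psi_f/Z_{f_{\rm in}} .$$
This holds at $t=0$. By Lemma A.3, $|\log(Z_f/Z_{f_{\rm in}})|\le\alpha^{2.2-}N$ w.h.p. Since $t\le L$, the displayed relation implies the hypothesis of Lemma C.3, and at the endpoint it implies the proposition.

Relaxation preserves the relation. A step of length $\epsilon$ then multiplies $\psi_f(w)$ by
$$\exp\big(-M\epsilon\,\rho(\dot U)+O(C_\alpha\epsilon^2N)\big),$$
because $|\ddot U|\le C_\alpha(1+s^2)$. For a fine enough grid, Lemma C.3(ii) closes the induction. ∎

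### C.5 Removing the remaining violations

We use a multistage majority rule in the manner of Kim and Roche [6]. Put
$$\varrho=\alpha\vartheta^{1/5},\qquad\epsilon_j=8^{-j}L\alpha^2\vartheta^{1/2},\qquad0\le j\le j_*=\lceil2\log_2\log N\rceil .$$
Reserve disjoint blocks of $\epsilon_jN$ weights, ignoring rounding. Run Sections C.2–C.4 on the other $n$ weights alone. Their load is $\alpha(1+O(\alpha^2))$, which changes none of the estimates. Call the resulting stabilities $\hat s^\mu$.

Let $y_0=\sqrt{n/N}\,\hat s$, and let $y_j$ be the vector of partial stabilities before block $j$. Define
$$\kappa_j=\kappa+\varrho\,(1+2^{-j}),\qquad z_j=(\kappa_j-y_j)_+ .$$
For $i$ in block $j$, with column $x_i\in\mathbb R^M$ and a fresh standard Gaussian $G_i$, set
$$w_i=\operatorname{sign}\Big(\frac{2\langle z_j,x_i\rangle}{\epsilon_j\sqrt N}+G_i\Big).$$

We claim that w.h.p. $|z_j|\le\epsilon_j\sqrt N/4$ for all $j$. For $j=0$, apply Lemma C.3(i) to $h=(\kappa+3\varrho-s)_+^2/\alpha^2$. We have
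$$\pi_{f_{\rm end}}(h)\le C\alpha\vartheta+C\varrho^3(\varrho/\ell)^4/\alpha^2\le C\alpha\vartheta,$$
so $|z_0|^2\le C\alpha^4\vartheta N$, as required.

Suppose the claim holds for $j$. Decompose each Gaussian vector $(x_i,G_i)$ along and across the direction that defines $w_i$. This gives
$$y_{j+1}=y_j+\lambda_jz_j+\sqrt{\epsilon_j}\,\mathbf G_j,$$
where $\mathbf G_j$ is standard Gaussian given the past, and $\lambda_j$ concentrates at
$$2\sqrt{2/\pi}\,\big(1+4|z_j|^2/(\epsilon_j^2N)\big)^{-1/2}\in[1.4,\,1.6].$$
When $\lambda_j\in[1,2]$, we have coordinatewise
$$z_{j+1}\le\big(\sqrt{\epsilon_j}\,|\mathbf G_j|-2^{-j-1}\varrho\big)_+ .$$

Put $\Omega=\varrho^2/\epsilon_0=\vartheta^{-1/10}/L$. The squared norm of the right side has mean at most
$$CM\epsilon_j\,e^{-2^j\Omega/8}\le\epsilon_{j+1}^2N/32.$$
By Chebyshev's inequality, each stage fails with probability at most $N^{-1+o(1)}$. This proves the claim.

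At $j=j_*$, a union bound shows that the right side vanishes in every coordinate w.h.p. The final stabilities therefore satisfy $s^\mu\ge\kappa+\varrho$ for all $\mu$.

### C.6 Proof of Theorem 1

We have shown that the algorithm runs in polynomial time and outputs a solution w.h.p. It remains to bound its entropy and to check stability.

*Repair barely changes the weight.* We have $s-y_0=\sum_j\lambda_jz_j+\xi$. The sum has norm at most $\epsilon_0\sqrt N$, and $\xi$ has i.i.d. centered Gaussian entries of variance at most $2\epsilon_0$. Hence w.h.p. all but $2\epsilon_0N$ coordinates of $s-y_0$ are at most $2\varrho\,\vartheta^{1/30}$ in absolute value.

Let $h(s)=\log\big(P_*f_*(s\vee(\kappa+\varrho))\big)$. This function is bounded by $CL$, is $(C/\varrho)$-Lipschitz, and is constant on each side of $[\kappa,\kappa+B\ell]$. By Lemma C.3(i), at most $C\alpha^2N$ examples have $\hat s^\mu\le\kappa+\alpha$. Near $\kappa$, the rescaling from $\hat s$ to $y_0$ is a shift of order $\epsilon_0$. Thus
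$$\sum_\mu|h(s^\mu)-h(\hat s^\mu)|\le C\vartheta^{1/30}\alpha^2N.$$

Now apply Lemma C.3(i) to $h$ and to $\log(P_*f_{\rm end})$, which are both bounded by $CL\omega$. Since $f_{\rm end}=(1-\vartheta)f_*+\vartheta f^{(\alpha)}$, their means under $\pi_{f_{\rm end}}$ differ from $\pi_{f_*}(\log(P_*f_*))$ by $O(L\varrho)$. So for some $c>0$, w.h.p.,
$$\sum_\mu\log f_*(s^\mu)\quad\text{and}\quad\sum_\mu\log f_{\rm end}(\hat s^\mu)\quad\text{both equal}\quad M\gamma(f_*\log f_*)+O(\alpha^{2+c}N). \tag{C.6}$$

*Partition functions.* A superscript $(n)$ denotes the system of $n$ weights. Averaging $Z_{f_{\rm u}}$ over the reserved columns gives $Z^{(n)}_{\bar f}$, where
$$\bar f(s)=\Phi\Big(\frac{\sqrt{n/N}\,s-\kappa}{\sqrt{1-n/N}}\Big)\Big/\Phi(-\kappa).$$
Markov's inequality and Lemma A.3 therefore give, w.h.p.,
$$|\log Z_{f_*}-\log Z_{f_{\rm u}}|\le\alpha^{2.4}N,\qquad\log Z_{f_{\rm u}}\le\log Z^{(n)}_{f_{\rm end}}+\alpha^{2.4}N.$$

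The probability of an output is at most the probability of its $n$ annealed coordinates. Proposition C.4, (C.6) and $N-n\le2\epsilon_0N$ now prove (2), after decreasing $c$.

*Entropy.* Recall that $|\mathcal S|=2^N\Phi(-\kappa)^MZ_{f_{\rm u}}$. Equations (2), (C.1) and (C.6) give, w.h.p.,
$$-\log\nu_X(w)\ge\log|\mathcal S|-N\alpha g\ell\int_0^\infty\mathcal W(u)-C\alpha^{2+c}N.$$
Since $-\log\nu_X(w)\ge0$ always, taking expectations yields $\Delta(\nu)\le(1+\eta)\Delta_*$.

For $p_{f_*}$, use $\log(P_*f_*)\le h$. Jensen's inequality and (A.4), applied to $h/L^3$, give $\mathbb E_{p_{f_*}}\rho(h)\le\pi_{f_*}(h)+o_\alpha(1)\,\ell$. The same computation then gives $\Delta(p_{f_*})\le(1+\eta)\Delta_*$.

*Stability.* Take $\tau=N^{-1/2}$. Join $X$ to $X_\tau$ along the path $X\cos\lambda+X'\sin\lambda$, over an angle $O(\sqrt\tau)$. Lemma C.1 and symmetrization of each edge give, under $p_{f_{\rm in}}$,
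$$\operatorname{Var}F\le\tfrac12\sum_i\mathbb E(\nabla_iF)^2.$$
Thus $\operatorname{Var}F\le N$ if $F$ is 1-Lipschitz in Hamming distance. A first-order expansion as in (C.3) also gives $\operatorname{Var}(\partial_\lambda V)\le N^{1+o(1)}$. Since $\partial_\lambda\mathbb EF=-\operatorname{Cov}(F,\partial_\lambda V)$, the two initial samples can be coupled at expected normalized distance at most $N^{-1/5}$.

Run both copies with the same clocks and random numbers. By (C.4), between consecutive recomputations of the fields, an expected normalized distance $D$ grows to at most $C_\alpha(\sqrt D+N^{-1/4})$. There are at most $C_\alpha T_N^3=o(\log\log N)$ such rounds, so the distance remains $o(1)$.

For each fixed $j$, the two vectors $z_j$ then differ by $o(\sqrt N)$ in probability. With shared $G_i$, block $j$ produces $o(N)$ disagreements. All later blocks together contain at most $\epsilon_jN$ weights. Letting $j\to\infty$ after $N\to\infty$ gives $\mathbb E\,d_W(\nu_X,\nu_{X_\tau})\to0$. ∎
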